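# Sharp Equivalences Between Interpolation and SVMs: Bounded Features and the Lebesgue Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

With enough features, the hard-margin kernel support vector machine (SVM) can equal the minimum-norm interpolant of the labels. This is called support vector proliferation (SVP). Kaushik, McRae, Davenport and Muthukumar proved SVP for bounded orthonormal systems. In their bi-level ensemble with $n$ samples, their theorem needs fewer than $n^{2/3}$ leading features and more than $n^3$ features in total, and they left the remaining range and sharp lower bounds open. We prove an entrywise approximation of the interpolant's dual coefficients that holds for any label distribution and whose error is governed by a Lebesgue constant. Together with matching counterexamples, it determines, apart from the boundary, the bi-level parameters for which SVP holds for all systems in their class. In the regression-consistent regime the exponent $2/3$ is necessary in general. It improves to $1$ when the Lebesgue constant is small, as it is for Fourier features.

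## 1 Introduction

The SVM and the minimum-norm interpolant (MNI) come from different loss functions, yet in overparameterized problems they are often the same function [12, 7]. When they agree, the closed form of the MNI can be used to study the SVM.

Most results on SVP assume independent features, which excludes typical kernels. Kaushik, McRae, Davenport and Muthukumar [8] assume instead that the $p$ leading eigenfunctions form a bounded orthonormal system (BOS) whose span contains the regression function. Under an attenuation hypothesis recalled in Section 3.2, their Theorem 1 gives SVP when

$$
\frac1b\Big(\sqrt{\frac pn}+\epsilon\Big)\sqrt{\log n}+\epsilon\sqrt n+c^2\sqrt p\ll1. \tag{1}
$$

Here $b$ is the sup-norm bias of an idealized estimator, and $\epsilon$ is the relative distance of the residual Gram matrix from a multiple of the identity. The number $c$ bounds $\epsilon$ plus the error of the leading sample covariance. In the bi-level ensemble, with $p=n^r$ leading features among $d=n^\beta$, (1) yields SVP for $r<2/3$, $\beta>3$ and $q>(1-r)/2$, where $q$ sets the eigenvalue gap. Their simulations show SVP outside this range. We determine which of the restrictions are real.

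### 1.1 Contributions

**A stronger general theorem.** Theorem 1 approximates every dual coefficient of the MNI, and so gives both a sufficient and a necessary condition for SVP. It allows an arbitrary regression function and needs no attenuation hypothesis. Under one additional second-moment bound, which is automatic in the bi-level ensemble, the last two terms of (1) become $(L+\log^2n)(p/n+\epsilon)$, where $L$ is a Lebesgue constant.

**The exact bi-level region.** Corollary 1 enlarges the region of [8] under the same hypotheses on the features, and Theorem 2 shows that the new region is optimal. Both results hold for every polynomial growth rate of the Lebesgue constant.

**Consequences for structured features.** For Fourier features we obtain SVP in the range $2/3\le r<1$ left open in [8], and consistency of the SVM for new parameters.

### 1.2 Related work

**Support vector proliferation.** SVP was proved for Gaussian features in [12] and for independent sub-Gaussian features in [7], with converses in [7, 1]. For dependent features, the closest result we know is [8], which builds on [11]. Our setting, the survival operator and the split into leading and residual features come from those two papers. They treat independent features separately, and we do not revisit that case.

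**Uniform error of least squares.** Lebesgue constants are a standard tool for series estimators [2, 5]. The term $p^{3/2}/n$ is familiar in regression with growing dimension [10], and uneven leverage is known to bias inverse sample covariances [6]. Our last counterexample uses this mechanism. Our concentration argument adapts the moment method of [3], which was combined with algorithmic stability in [4].

## 2 Background and setup

### 2.1 Notation

We write $|v|_2$ and $|v|_\infty$ for vector norms, $\|A\|$ for the spectral norm, and $\|Z\|_\nu=(\mathbf E|Z|^\nu)^{1/\nu}$ for random variables. Suprema over inputs are essential suprema, and $t_\pm=\max(\pm t,0)$. Constants in $\lesssim$ are universal in the proof of Theorem 1. Elsewhere they may depend on fixed parameters, but not on $n$. "With high probability" means with probability tending to one.

### 2.2 Kernel and classification setting

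Let $k(x,x')=\sum_\ell\lambda_\ell v_\ell(x)v_\ell(x')$ be a kernel on a probability space $(X,\mu)$, with $v_\ell$ orthonormal in $L_2(\mu)$ and integral operator $T$. Fix $p\le n$. Let $G=\operatorname{span}(v_1,\dots,v_p)$, with orthogonal projection $P_G$. Splitting the sum at $p$ gives $k=k^G+k^R$. The BOS condition is $\sum_{\ell\le p}v_\ell^2\lesssim p$.

The data $(x_i,y_i)_{i\le n}$ are i.i.d., with $x\sim\mu$, $y\in\{\pm1\}$ and $\eta^*(x)=\mathbf E[y\mid x]$. The Gram matrix is $K=K^G+K^R$. We also write $y$ for the vector of labels.

### 2.3 Interpolation and the kernel SVM

The MNI minimizes the Hilbert norm of $\eta$ subject to $\eta(x_i)=y_i$, and the SVM minimizes it subject to $y_i\eta(x_i)\ge1$. We say that SVP occurs if $K$ is invertible and the two solutions agree.

The MNI has coefficients $K^{-1}y$ and makes every SVM constraint active. As observed in [12, 7], the optimality conditions therefore give, for invertible $K$,

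$$
\text{SVP}\iff y_i(K^{-1}y)_i\ge0\quad\text{for all }i. \tag{2}
$$

## 3 Main results

### 3.1 Feature model and sampling conditions

Fix $\alpha,\epsilon>0$ and $\delta\le1/2$, and put $F=K^R/\alpha-I$.

**Assumption 1.**

1. (Residual concentration) $\mathbf P(\|F\|\le\epsilon)\ge1-\delta$.
2. (Second moment of a row) $\sup_x\mathbf E\big[\,|Fe_1|_2^2\mid x_1=x\big]\le\epsilon^2$.

Item 1 is the first hypothesis of [8]. It implies $|Fe_1|_2\le\epsilon$ with probability $1-\delta$, and item 2 asks for that bound in conditional mean square. Only part (b) of Theorem 1 uses item 2.

The survival operator $S=nT(\alpha+nT)^{-1}$ has eigenvalues $s_\ell=n\lambda_\ell/(\alpha+n\lambda_\ell)$. Define the effective dimension

$$
N=\max\Big\{1,\ \sup_x\sum_{\ell\le p}s_\ell v_\ell(x)^2\Big\}.
$$

For a BOS, $N\lesssim p$. For $\mathcal S\in\{S,SP_G\}$, define the Lebesgue constant, the bias and the margin by

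$$
L=\|\mathcal S\|_{L_\infty\to L_\infty},\qquad b=\|\eta^*-\mathcal S\eta^*\|_{L_\infty},\qquad m=1-\operatorname*{ess\,sup}_{(x,y)}\,y\,\mathcal S\eta^*(x).
$$

If $\eta^*\in G$, then $b$ and $m$ are the same for both choices of $\mathcal S$.

### 3.2 General conditions for SVM equivalence

**Theorem 1 (Dual coefficients and SVP).** *There are universal constants $c_0,C_0>0$ with the following property. Let $n\ge3$, and consider either of two cases.*

*(a) Item 1 of Assumption 1 holds, $\mathcal S=SP_G$, and $\Gamma=(L+\log^2n)N/n+\epsilon\sqrt n$.*

*(b) Both items hold, $\mathcal S=S$, and $\Gamma=(L+\log^2n)(N/n+\epsilon)$.*

*If $\Gamma\le c_0$, then with probability at least $1-\delta-1/n$, the matrix $K$ is invertible and*

$$
\max_i\Big|\alpha(K^{-1}y)_i-\big(y_i-\mathcal S\eta^*(x_i)\big)\Big|\le\Delta,
\tag{3}
$$

*where*

$$
\Delta=C_0\Big[(1+b)\Big(\sqrt{N/n}+\epsilon\Big)\sqrt{\log n}+b\,\Gamma\Big].
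$$

*Consequently, SVP has probability at least $1-\delta-1/n$ if $\Delta\le m$. Conversely, it has probability at most*

$$
\delta+1/n+\exp\big(-n\,\mathbf P(y\,\mathcal S\eta^*(x)>1+\Delta)\big).
$$

To compare with (1), adopt the hypotheses of [8]. These are a BOS, $\eta^*\in G$, and the attenuation condition $b\lesssim1-\|S\eta^*\|_{L_\infty}$, which implies $b\lesssim\min(m,1)$. Our sufficient condition then reads

$$
\frac1m\Big(\sqrt{N/n}+\epsilon\Big)\sqrt{\log n}+\Gamma\ll1.
$$

In case (a), Cauchy–Schwarz gives $L\le\sqrt N$, so $\Gamma$ is small whenever $p^{3/2}/n+\epsilon\sqrt n$ is. Thus (a) already contains Theorem 1 of [8] whenever $c\gtrsim\sqrt{p/n}$, which holds for the value of $c$ given by their concentration lemma.

In case (b), the inequality $s_\ell\le n\lambda_\ell/\alpha$ and item 2 give $L\le\sqrt N+2\epsilon\sqrt n$. Even for the worst Lebesgue constant, the last two terms of (1) can therefore be replaced by

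$$
p^{3/2}/n+\epsilon\sqrt p+\epsilon^2\sqrt n.
$$

If $L$ is polylogarithmic, $\Gamma$ is small as soon as $p/n$ and $\epsilon$ are below an inverse power of $\log n$.

#### 3.2.1 Implications for the bi-level ensemble

Fix $\beta>1$, $0<r<1$ and $q\le\beta-r$. The bi-level ensemble has $p\asymp n^r$ and $d\asymp n^\beta$, with

$$
\lambda_\ell=1\quad(\ell\le p),\qquad\lambda_\ell=\lambda\asymp n^{r+q-\beta}\quad(p<\ell\le d).
$$

For $0\le\gamma\le r/2$, let $\mathcal B_\gamma$ be the class of such sequences of problems for which $\eta^*\in G$ and

$$
\sup_{\ell,x}|v_\ell(x)|\lesssim1,\qquad
\sup_x\Big|\sum_{p<\ell\le d}(v_\ell(x)^2-1)\Big|\lesssim n^{1+\beta/2},\qquad
\|P_G\|_{L_\infty\to L_\infty}\le n^{\gamma+o(1)}.
$$

The last condition is automatic for $\gamma=r/2$. Hence $\mathcal B_{r/2}$ is the class treated in Corollary 1 of [8].

**Corollary 1 (Bi-level ensemble).** *Put $t=r+q-1$. Every member of $\mathcal B_\gamma$ has SVP with high probability if*

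$$
\begin{aligned}
&\text{(C1)}\quad q>(1-r)/2, &\qquad&\text{(C2)}\quad\beta>2+2t_-,\\
&\text{(C3)}\quad r+\gamma<1+2t_+, &&\text{(C4)}\quad\beta>2+2\gamma-2t_+.
\end{aligned}
$$

The proof is in Appendix B. At the two extreme values of $\gamma$, the conditions beyond (C1) are as follows.

| Class | Condition on $r,q$ | Condition on $\beta$ |
|---|---|---|
| $\mathcal B_{r/2}$, result of [8] | $r<2/3$ | $\beta>3$ |
| $\mathcal B_{r/2}$, $q\le1-r$ | $r<2/3$ | $\beta>\max(2+r,\ 4-2r-2q)$ |
| $\mathcal B_{r/2}$, $q\ge1-r$ | $q>(2-r)/4$ | $\beta>\max(2,\ 4-r-2q)$ |
| $\mathcal B_0$ | none | $\beta>\max(2,\ 4-2r-2q)$ |

Fourier features ordered by frequency belong to $\mathcal B_0$, since their Lebesgue constant is $O(\log p)$ [14].

Theorem 1 also gives sharp thresholds when $\eta^*\notin G$. Take Fourier features on $[0,1]$ with $\beta>2$ and $\lambda(d-p)=an$ for fixed $a>0$, and let $y=\operatorname{sign}\sin(2\pi x)$. The estimates of Appendix B give $\Delta\to0$ and $S\eta^*=P_G\eta^*/(1+a)+o(1)$ uniformly. By the Gibbs phenomenon [14],

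$$
\|P_G\eta^*\|_{L_\infty}\to1+a_*,\qquad a_*=\frac2\pi\int_0^\pi\frac{\sin u}u\,du-1\approx0.179.
$$

Values within any fixed distance of this limit occur on an interval of length $\asymp1/p$ where $y=1$. The probability of SVP thus tends to one for $a>a_*$ and to zero for $a<a_*$.

### 3.3 A matching converse

**Theorem 2 (Optimality of the bi-level region).** *Let $0\le\gamma\le r/2$ and $\beta\ne2$. Suppose that at least one of (C1)–(C4) is strictly reversed. Then some member of $\mathcal B_\gamma$ has, with high probability, an invertible Gram matrix and an SVM different from the MNI.*

In particular, for $q\le1-r$ and $r>2/3$, no value of $\beta$ guarantees SVP for all bounded features.

### 3.4 Generalization of the kernel SVM

For bounded features, the excess classification risk of the MNI tends to zero in probability when $1-r<q<\frac32(1-r)$ and $\beta>2(r+q)$. This is Corollary 1 of [11], in the form used in Appendix D of [8].

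In this range (C1) and (C2) hold, so the SVM is also consistent whenever (C3) and (C4) hold. For $\mathcal B_0$ that is the entire range. The corresponding result in [8] also requires $r<2/3$ and $\beta>3$.

## 4 Proofs of main theorems

### 4.1 Overview of analysis

Deleting a sample changes each dual coefficient by a small multiple of the deleted coefficient. This lets us bound the fluctuations of the coefficients in terms of their own size. Their conditional mean nearly solves the population ridge equation, so the Lebesgue constant enters only once, when we invert that equation.

We work in case (b) until the end of Section 4.4. Put

$$
\rho=\sqrt{N/n},\qquad\theta=\rho^2+\epsilon,\qquad\kappa=\lceil\log n\rceil.
$$

Since $N\ge1$, a small $c_0$ ensures that $n$ is large, $L\le n$, and $\kappa^2\theta$ is small. A subscript $x$, as in $\mathbf P_x$, $\mathbf E_x$ and $\|\cdot\|_{\nu,x}$, denotes conditioning on $x_1=x$.

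Let $\bar k=k^R/\alpha$ and $h=\bar k\,\mathbf 1\{|\bar k|\le\epsilon\}$. Item 2 of Assumption 1 says that

$$
(\bar k(x,x)-1)^2+(n-1)\int\bar k(x,x')^2\,d\mu(x')\le\epsilon^2. \tag{4}
$$

Let $\widetilde F$ have the same diagonal as $F$ and off-diagonal entries $h(x_i,x_j)$. Then $\widetilde F=F$ whenever $\|F\|\le\epsilon$. Put $\sigma_i=|\widetilde Fe_i|_2$ and $\sigma=\max_i\sigma_i$.

Let $D=\operatorname{diag}(s_1,\dots,s_p)$ and $\psi(x)=(\sqrt{s_\ell/n}\,v_\ell(x))_{\ell\le p}$, and let $\Psi$ have rows $\psi(x_i)^\top$. Then

$$
|\psi(x)|_2\le\rho,\qquad\mathbf E\,\Psi^\top\Psi=D,\qquad K^G/\alpha=\Psi(I-D)^{-1}\Psi^\top.
$$

We study $M=I+\widetilde F+K^G/\alpha$ on the event

$$
\Omega=\big\{\sigma\le3\kappa\epsilon,\quad\|\widetilde F\|\le\tfrac12,\quad I-D+\Psi^\top\Psi\succeq\tfrac12I\big\}.
$$

### 4.2 The truncated Gram matrix

Although $\delta$ may be a constant, truncation makes $\Omega$ overwhelmingly likely.

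**Lemma 1 (Good event).** *For almost every $x$, $\mathbf P_x(\Omega^c)\le e^{-5\kappa^2}$. Hence $\|\mathbf 1_{\Omega^c}\|_{\kappa,x}\le n^{-5}$.*

*Proof.* Given $x_1$ and $x_i$, the variable $\sigma_i^2/\epsilon^2$ is at most $2$ plus a sum of independent $[0,1]$-valued variables. By (4) their total mean is at most $1$. Thus $\mathbf E_x\exp(\sigma_i^2/\epsilon^2)\le e^{2+(e-1)}\le e^4$. A union bound gives $\mathbf P_x(\sigma>3\kappa\epsilon)\le e^{-6\kappa^2}$, and $\|\sigma\|_\nu\lesssim\epsilon\sqrt\nu$ for $\nu\ge\kappa$.

Let $A$ be the off-diagonal part of $\widetilde F$. Put $Z=\|A\|$, and let $Z_j\le Z$ be the norm after deleting row and column $j$. Choose a unit vector $w$ with $Aw=\pm Zw$. Setting $w_j$ to zero changes the quadratic form to $\pm Z(1-2w_j^2)$. Also $Z|w_j|=|(Aw)_j|\le\sigma$. Therefore

$$
0\le Z-Z_j\le2Zw_j^2\le2\sigma|w_j|,\qquad\sum_j(Z-Z_j)^2\le4\sigma^2.
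$$

Item 1 gives $\mathbf P(Z\le2\epsilon)\ge1/2$, so the Efron–Stein inequality yields $\mathbf EZ\lesssim\epsilon\sqrt\kappa$. Inequality (14) in Appendix A then gives $\|Z\|_\nu\lesssim\epsilon\nu$ for $\nu\ge\kappa$. By Markov's inequality with $\nu=6\kappa^2$, we have $Z_1\le Z\lesssim\kappa^2\epsilon$ outside an event of probability $e^{-6\kappa^2}$. Since $Z_1$ is independent of $x_1$, its bound also holds under $\mathbf P_x$. On these events,

$$
\|\widetilde F\|\le\epsilon+Z_1+\sigma_1\le\tfrac12.
$$

Finally, apply the matrix Bernstein inequality to $\sum_{j\ge2}(\psi(x_j)\psi(x_j)^\top-D/n)$. The summand norms and the variance parameter are at most $\rho^2$. The sum therefore has norm at most $1/4$, except with probability $2n\exp(-1/(35\rho^2))\le e^{-6\kappa^2}$. In that case

$$
I-D+\Psi^\top\Psi\succeq\tfrac34I-D/n\succeq\tfrac12I.
$$

Adding the three failure probabilities proves the lemma. ∎

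**Lemma 2 (Entries of the inverse).** *On $\Omega$, the matrix $Q=M^{-1}$ exists and satisfies $\|Q\|\le2$, $Q_{ii}\ge1/2$, and*

$$
|(Q-I)e_i|_2\lesssim\rho+\sigma_i,\qquad|(Q-I)_{ij}|\lesssim\rho^2+\sigma_i+\sigma_j.
$$

*Proof.* Since $M\succeq I/2$, we have $\|Q\|\le2$. By Woodbury's identity,

$$
Q_0:=(I+K^G/\alpha)^{-1}=I-H,\qquad H=\Psi(I-D+\Psi^\top\Psi)^{-1}\Psi^\top.
$$

Here $0\preceq H\preceq I$, $|H_{ij}|\le2\rho^2$ and $|He_i|_2^2\le H_{ii}\le2\rho^2$. From $M\preceq\frac32Q_0^{-1}$ we get $Q_{ii}\ge\frac23(1-2\rho^2)\ge\frac12$.

Next, $|\widetilde FQ_0e_i|_2\le\sigma_i+\rho$. The resolvent identity gives

$$
Q-I=-H-Q\widetilde FQ_0=-H-\widetilde FQ_0+H\widetilde FQ_0+Q_0\widetilde FQ\widetilde FQ_0.
$$

The first expression proves the column bound. In the second, the $(i,j)$ entries of the four terms are bounded by $2\rho^2$, $\sigma_i$, $\sqrt2\rho(\sigma_j+\rho)$ and $2(\sigma_i+\rho)(\sigma_j+\rho)$, respectively. ∎

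### 4.3 Bias error

Let $\eta=(\eta^*(x_i))_{i\le n}$ and $f=\eta^*-S\eta^*$. Put $u=Q\eta$ on $\Omega$ and $u=0$ elsewhere.

**Lemma 3 (Noiseless coefficients).** *With probability at least $1-n^{-2}$,*

$$
\max_i|u_i-f(x_i)|\lesssim b(\sqrt\kappa\rho+\Gamma)+n^{-3}.
$$

*Proof.* A subscript $\setminus j$ denotes deletion of sample $j$. Let $\Omega_j\supset\Omega$ be the event that $\|\widetilde F_{\setminus j}\|\le1/2$ and $I-D+\Psi_{\setminus j}^\top\Psi_{\setminus j}\succeq I/4$. Put $u^{(j)}=M_{\setminus j}^{-1}\eta_{\setminus j}$ on $\Omega_j$ and $u^{(j)}=0$ elsewhere. Then $u^{(j)}$ does not depend on $x_j$, and $|u|_2,|u^{(j)}|_2\le2\sqrt n$.

On $\Omega$, the vector $u-(u_j/Q_{jj})Qe_j$ vanishes at coordinate $j$, and $M$ maps it to $\eta-(u_j/Q_{jj})e_j$. Hence, for $i\neq j$,

$$
u_i-u_i^{(j)}=\frac{Q_{ij}u_j}{Q_{jj}},\qquad
\frac{u_j}{Q_{jj}}=\eta^*(x_j)-\sum_{l\ne j}M_{jl}u_l^{(j)}. \tag{5}
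$$

We bound the following two finite quantities in terms of each other:

$$
U=\sup_x\big\|\,|u|_\infty\big\|_{\kappa,x},\qquad\mathcal E=\sup_x\|u_1-f(x)\|_{\kappa,x}.
$$

*Step 1: fluctuations.* Let $V$ and $W$ be the Euclidean and maximum norms of the vector $(u_1-u_1^{(j)})_{j\ge2}$. On $\Omega$, (5) and Lemma 2 give $V\lesssim(\rho+\kappa\epsilon)|u|_\infty$ and $W\lesssim\kappa\theta|u|_\infty$. Off $\Omega$, both are at most $2n$. By Lemma 1,

$$
\|V\|_{\kappa,x}\lesssim(\rho+\kappa\epsilon)U+n^{-4},\qquad\|W\|_{\kappa,x}\lesssim\kappa\theta U+n^{-4}.
$$

Lemma 4 in Appendix A, applied under $\mathbf P_x$, now yields

$$
\|u_1-\mathbf E_xu_1\|_{\kappa,x}\lesssim(\sqrt\kappa\rho+\kappa^2\theta)U+n^{-3}. \tag{6}
$$

*Step 2: the mean.* Put $g(x)=\mathbf E_xu_1^{(j)}$, which is the same for all $j\ge2$. Averaging over $j$, and using $n^{-1/2}\le\rho$ and $\kappa\le\sqrt n$, gives

$$
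|g(x)-\mathbf E_xu_1|\le\frac{\mathbf E_xV}{\sqrt{n-1}}\lesssim\theta U+n^{-4}. \tag{7}
$$

Consider the leave-one-out residual $R=\eta^*(x_1)-\sum_{i\ge2}M_{1i}u_i^{(1)}$. We first bound it crudely. Off $\Omega_1$ we have $|R|\le1$. On $\Omega_1$, the vector $\vartheta=(I-D)^{-1}\Psi_{\setminus1}^\top u^{(1)}$ solves

$$
(I-D+\Psi_{\setminus1}^\top\Psi_{\setminus1})\vartheta=\Psi_{\setminus1}^\top(\eta_{\setminus1}-\widetilde F_{\setminus1}u^{(1)}).
$$

Since $\|\Psi\|\le\sqrt n$, it follows that $|\vartheta|_2\le8n$. Writing $R=\eta^*(x_1)-\psi(x_1)^\top\vartheta-\sum_{i\ge2}h(x_1,x_i)u_i^{(1)}$ shows that $|R|\le11n$ in all cases.

On $\Omega$, (5) and Lemma 2 give $|R-u_1|\lesssim(\rho^2+\sigma_1)|u_1|$. Also $\mathbf E_x\sigma_1^2\le\epsilon^2$. Cauchy–Schwarz and Lemma 1 therefore give

$$
|\mathbf E_xR-\mathbf E_xu_1|\lesssim\theta U+n^{-4}. \tag{8}
$$

On the other hand, $u^{(1)}$ is independent of $x_1$, and $\mathbf E[u_i^{(1)}\mid x_i]=g(x_i)$ by exchangeability. Thus

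$$
\mathbf E_xR=\eta^*(x)-(n-1)\int\Big(\frac{k^G(x,x')}\alpha+h(x,x')\Big)g(x')\,d\mu(x'). \tag{9}
$$

Because $|\bar k-h|\le\bar k^2/\epsilon$, (4) shows that replacing $h$ by $\bar k$ changes (9) by at most $\epsilon\|g\|_{L_\infty}$. By (7), $\|g\|_{L_\infty}\lesssim U+n^{-4}$. With $\tilde g=(1-1/n)g$, equations (7)–(9) give

$$
\big\|(I+nT/\alpha)\tilde g-\eta^*\big\|_{L_\infty}\lesssim\theta U+n^{-4}.
$$

The inverse of $I+nT/\alpha$ is $I-S$. It maps $\eta^*$ to $f$ and has norm at most $1+L$ on $L_\infty$. Hence $\|\tilde g-f\|_{L_\infty}\lesssim\Gamma U+n^{-3}$. Combining this with (6) and (7), we obtain

$$
\mathcal E\lesssim(\sqrt\kappa\rho+\Gamma)U+n^{-3}. \tag{10}
$$

*Step 3: closing the estimate.* On $\Omega$, (5) gives $|u_i-u_i^{(1)}|\le4|u_1|$. So, on the whole probability space,

$$
|u|_\infty\le|u^{(1)}|_\infty+4|u_1|,\qquad|u^{(1)}|_\infty\le5|u|_\infty+2\sqrt n\,\mathbf 1_{\Omega^c}.
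$$

Without conditioning, exchangeability gives $\|\,|u|_\infty\|_\kappa\le n^{1/\kappa}\|u_1\|_\kappa\le e(b+\mathcal E)$. The second inequality transfers this bound to $u^{(1)}$, whose law is unchanged by conditioning on $x_1$. The first inequality then gives $U\lesssim b+\mathcal E+n^{-4}$.

Insert this into (10). For small $c_0$, the multiple of $\mathcal E$ on the right can be absorbed, leaving

$$
\mathcal E\lesssim b(\sqrt\kappa\rho+\Gamma)+n^{-3}.
$$

Finally, Markov's inequality gives $\mathbf P(\max_i|u_i-f(x_i)|>e^3\mathcal E)\le ne^{-3\kappa}\le n^{-2}$. ∎

### 4.4 Noise error and proof of Theorem 1

*Case (b).* On $\Omega\cap\{\|F\|\le\epsilon\}$ we have $Q=\alpha K^{-1}$ and $\sigma\le\epsilon$. Given the inputs, the entries of $\xi=y-\eta$ are independent and centered, and each lies in an interval of length $2$. Hoeffding's inequality and Lemma 2 give

$$
|(Q-I)\xi|_\infty\lesssim(\rho+\epsilon)\sqrt{\log n} \tag{11}
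$$

with conditional probability at least $1-2n^{-2}$. Moreover,

$$
(Qy)_i-\big(y_i-S\eta^*(x_i)\big)=\big(u_i-f(x_i)\big)+\big((Q-I)\xi\big)_i.
$$

So (3) follows from (11) and Lemma 3. The total failure probability is at most $\delta+e^{-5\kappa^2}+3n^{-2}\le\delta+1/n$.

*Case (a).* Repeat Sections 4.2 and 4.3 with $\widetilde F=0$, $h=0$ and $\epsilon=0$, and with $TP_G$ in place of $T$. All estimates involving the residual kernel become trivial, and $Q=Q_0$. With $f=\eta^*-SP_G\eta^*$, we obtain

$$
\max_i|(Q_0\eta)_i-f(x_i)|\lesssim b(\sqrt\kappa\rho+\Gamma)+n^{-3},\qquad\max_i|(Q_0-I)e_i|_2\lesssim\rho
$$

with probability at least $1-2n^{-2}$. In particular, $|Q_0\eta|_2\lesssim\sqrt n\,(b+n^{-3})$.

Now restore the residual kernel. On $\{\|F\|\le\epsilon\}$ we have $\|\alpha K^{-1}\|\le2$ and $\alpha K^{-1}-Q_0=-\alpha K^{-1}FQ_0$. Therefore

$$
|(\alpha K^{-1}-Q_0)\eta|_2\lesssim\epsilon\sqrt n\,(b+n^{-3}),\qquad|(\alpha K^{-1}-I)e_i|_2\lesssim\rho+\epsilon.
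$$

The noise is bounded as in (11), and (3) follows.

In both cases, (3) says that $\alpha y_i(K^{-1}y)_i$ is within $\Delta$ of $1-y_i\mathcal S\eta^*(x_i)$. The two statements about SVP follow from (2) and the independence of the samples. ∎

### 4.5 Proof of Theorem 2

We give three counterexamples built on a common design. An input is a triple $x=(z,\omega,\zeta)$ with independent components. The leading features and the label probabilities depend only on $z$.

**Bounded bases.** For every $j$, the Hartley matrix with entries $j^{-1/2}(\cos+\sin)(2\pi ll'/j)$, $1\le l,l'\le j$, is orthogonal, and its entries are at most $\sqrt{2/j}$ in absolute value. Suppose that $G$ has an orthonormal basis $(\phi_l)$ with $\sum_l|\phi_l|\lesssim\sqrt p$. Rotating this basis by the Hartley matrix gives uniformly bounded features with the same kernel $k^G$. Also,

$$
\|P_G\|_{L_\infty\to L_\infty}\le\sup_z\sum_l|\phi_l(z)|\,\|\phi_l\|_{L_1}.
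$$

Below we specify $G$ by orthogonal functions. Normalizing them gives such a basis in each case.

**Residual features.** Let $\omega$ be uniform on $\{1,\dots,B\}$, and let $\chi_1,\dots,\chi_B$ be the bounded orthonormal Hartley basis on this set. Let $\zeta=\sqrt J\,\tilde\zeta/|\tilde\zeta|_2\in\mathbb R^J$, where the entries of $\tilde\zeta$ are i.i.d. uniform on $[-1-\iota,-1]\cup[1,1+\iota]$ and $0<\iota\le1$.

For a bounded function $a(z)>0$ with mean one, take the $BJ$ residual features $\sqrt{a(z)}\,\chi_j(\omega)\zeta_l$. They are bounded. By the symmetry of $\zeta$, they are orthonormal and orthogonal to $G$. With $\alpha=\lambda BJ\asymp n^{r+q}$,

$$
\bar k(x,x')=\sqrt{a(z)a(z')}\;\mathbf 1\{\omega=\omega'\}\;\langle\zeta,\zeta'\rangle/J.
$$

The second condition defining $\mathcal B_\gamma$ holds if $|a-1|\le n^{1-\beta/2}$.

In this section, put $u=\alpha K^{-1}y$, and let $g=\alpha^{-1}\sum_iu_ik^G(z_i,\cdot)$ be the part of the MNI in $G$. Then

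$$
(K^Ru)_i/\alpha=y_i-g(z_i). \tag{12}
$$

By (2), it suffices to show that $K$ is invertible and that some $y_iu_i$ is negative.

#### Failure of (C2): correlated pairs

Take $a=1$. Split the range of $z$ into sets $A_0,A_1,A_2$ of measure $1/3$, and split $A_2$ into $p-2$ equal cells. Let $G$ be spanned by the indicators of $A_0$, $A_1$ and these cells. Its Lebesgue constant is $1$. Let $\eta^*=\mathbf 1_{A_1}$, and put $\tau=2\alpha/(2\alpha+n)<1$. Choose the residual parameters as follows.

- If $\beta<2$, take $B=\lceil n^\beta\rceil$, a fixed integer $J\ge2$ with $J(\beta-1)>1$, and $\iota$ so small that $(1+\iota)^{-2}>\tau$.
- If $2\le\beta<2-2t$, take $0<\nu<1/2$ with $\beta-2+\nu<-2t$. Put $B=\lceil n^{2-\nu}\rceil$, $J=\lceil n^{\beta-2+\nu}\rceil$ and $\iota=1$.

In both cases $\mathbf P(\langle\zeta,\zeta'\rangle/J>\tau)\gtrsim1$ for independent copies $\zeta,\zeta'$. In the first case, equal sign patterns suffice. In the second, $\tau\sqrt J\to0$ and the central limit theorem applies.

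The following three events hold with high probability.

1. No value of $\omega$ occurs more than $J$ times, since $n^{J+1}/B^J\to0$. Any $J$ independent copies of $\zeta$ are almost surely linearly independent, so $K^R$ and $K$ are invertible.
2. At least $n/6$ samples in $A_1$ share their value of $\omega$ with no other sample, since $n/B\to0$.
3. For each sign $\varsigma$, some value of $\omega$ is taken by exactly two samples $i,j$, with $z_i\in A_1$, $z_j\in A_0$, $y_j=\varsigma$ and $\varsigma\bar k(x_i,x_j)>\tau$.

For the third event, note that the number of pairs with equal $\omega$ has mean $\binom n2/B\to\infty$ and variance at most its mean. The expected number of these pairs that meet a third sample is smaller by a factor $O(n/B)$. So the number of isolated pairs tends to infinity. Given the $\omega_i$, each has the required properties independently, with probability bounded below.

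Suppose that $y_iu_i\ge0$ for all $i$. Let $g_0,g_1$ be the values of $g$ on $A_0,A_1$. By (12), the samples in event 2 have $u_i=1-g_1$. Hence

$$
g_1=\frac3\alpha\sum_{z_i\in A_1}u_i\ge\frac n{2\alpha}(1-g_1),
$$

which gives $1-g_1\le\tau$. Choose $\varsigma$ with $\varsigma g_0\le0$, take the corresponding pair from event 3, and put $\varrho=\bar k(x_i,x_j)\in(-1,1)$. Solving the two equations (12) for this pair gives

$$
(1-\varrho^2)u_i=(1-g_1)-\varsigma\varrho(1-\varsigma g_0)\le\tau-\varsigma\varrho<0.
$$

Since $y_i=1$, this is a contradiction.

This example covers every $\beta<2$, so from now on $\beta>2$. Take $J=1$ and $B=\lceil n^\beta\rceil$. With high probability the $\omega_i$ are distinct, and then $K^R=\alpha\operatorname{diag}(a(z_i))$ is invertible. Equation (12) and the definition of $g$ give

$$
u_i=\frac{y_i-g(z_i)}{a(z_i)},\qquad
g=\operatorname*{arg\,min}_{g'\in G}\ \sum_i\frac{(y_i-g'(z_i))^2}{a(z_i)}+\alpha\|g'\|_{L_2}^2. \tag{13}
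$$

#### Failure of (C1): label noise

Take $a=1$. Let $z$ consist of a uniformly chosen cell among $A_1,\dots,A_p$ and an independent variable $w$, uniform on $\{1/2,1\}$. Let $G$ be spanned by the functions $w\mathbf 1_{A_j}$, and let $\eta^*=w$. The Lebesgue constant is bounded.

By (13), $g=c_jw$ on $A_j$, where

$$
c_j=\frac{\sum_{z_i\in A_j}w_iy_i}{\sum_{z_i\in A_j}w_i^2+5\alpha/(8p)}.
$$

Thus $c_j>1$ exactly when $\sum_{z_i\in A_j}w_i(y_i-w_i)>5\alpha/(8p)$. These sums are centered and uncorrelated, with bounded summands and variance $3n/(32p)\to\infty$. Any fixed number $l$ of them, after normalization, converge to independent standard Gaussians.

If $q<(1-r)/2$, then $\alpha/p\asymp n^q=o(\sqrt{n/p})$. So some $c_j$ with $j\le l$ exceeds $1$ with probability $1-2^{-l}-o(1)$. With high probability, each of these cells contains a sample with $w_i=1$. Such a sample has $y_i=1$ and $u_i=1-c_j$. Letting $l\to\infty$ shows that SVP fails with high probability.

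#### Failure of (C3) or (C4): uneven weights

Put $s=n/(n+\alpha)\asymp n^{-t_+}$, $\Lambda=n^\gamma$ and $\tau=n^{1-\beta/2}$. Reversing (C3) or (C4) gives

$$
s\Lambda\,(sp/n+\tau)\to\infty.
$$

In particular, $\Lambda\to\infty$.

Partition the range of $z$ into two sets $A'_\pm$, each of measure $1/(2\Lambda^2)$, and two sets $A_\pm$ of equal measure. Let $\phi=\pm1$ on $A_\pm$ and $\phi=\pm\Lambda$ on $A'_\pm$, so that $1\le\|\phi\|_{L_2}^2\le2$. Split $A_+$ into $p-2$ equal cells $C_j$, and include in $z$ an independent uniform sign $w$.

Let $G$ be spanned by the orthogonal functions $1$, $\phi$ and $w\mathbf 1_{C_j}$. Since $\Lambda\lesssim\sqrt p$, it has a bounded orthonormal basis, and its Lebesgue constant is at most $\Lambda+2$. Put $a=1\pm\tau$ on $A_\pm$ and $a=1$ elsewhere, and let $\eta^*=1$. If balanced classes are wanted, multiply the label and all features by one more independent sign. This leaves every $y_iu_i$ unchanged.

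Let $n_j$ be the number of samples in $C_j$, and define

$$
Y=\sum_j\frac{\big(\sum_{z_i\in C_j}w_i\big)^2}{n_j+(1+\tau)\alpha\mu(C_j)}.
$$

Write $\vartheta_0,\vartheta_1$ for the coefficients of $1$ and $\phi$ in $g$. Minimizing (13) over the other coefficients leaves the objective

$$
\sum_AW_A(1-\vartheta_0-\vartheta_1\phi_A)^2+\alpha\big(\vartheta_0^2+\vartheta_1^2\|\phi\|_{L_2}^2\big).
$$

Here $A$ runs over the four sets, and $\phi_A$ is the value of $\phi$ on $A$. The weights are

$$
W_A=\sum_{z_i\in A}\frac1{a(z_i)}-\mathbf 1\{A=A_+\}\frac Y{1+\tau}\ge0.
$$

Put $m_l=\sum_AW_A\phi_A^l$. Stationarity in $\vartheta_1$ gives $\vartheta_1=(1-\vartheta_0)m_1/(m_2+\alpha\|\phi\|_{L_2}^2)$. Moreover $\vartheta_0\ne1$, since otherwise $\vartheta_1=0$ and stationarity in $\vartheta_0$ fails. Samples in $A'_\pm$ therefore have

$$
u_i=(1-\vartheta_0)\Big(1\mp\frac{\Lambda m_1}{m_2+\alpha\|\phi\|_{L_2}^2}\Big).
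$$

Both sets contain samples with high probability, because $n/\Lambda^2\to\infty$. If the fraction exceeds $1$ in absolute value, the two values of $u_i$ have opposite signs and SVP fails. We show that the fraction diverges.

By Chernoff's inequality, all $n_j\asymp n/p$ with high probability. Given such counts, $Y$ has mean $\asymp sp$ and variance $\lesssim s^2p$. Hence $Y\gtrsim sp$ with high probability. The sum $\sum_i\phi(z_i)/a(z_i)$ has mean at most $-n\tau/2$ and variance $O(n)$. Its fluctuation is negligible, since

$$
\sqrt n\le\frac n{s\Lambda}=o(sp+n\tau).
$$

Thus $-m_1\gtrsim sp+n\tau$ with high probability. Also $\mathbf Em_2\lesssim n$, so $m_2+\alpha\|\phi\|_{L_2}^2=O_{\mathbf P}(n/s)$. Since $s\Lambda(sp/n+\tau)\to\infty$, the fraction diverges in probability. ∎

## 5 Discussion

The last counterexample explains the exponent $2/3$. Uneven leverage changes the effective weight of the samples by a relative amount $p/n$, and projection onto $G$ can magnify this change by a factor of up to $\sqrt p$. For Fourier features the magnification is at most logarithmic, which is consistent with the simulations in [8].

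Theorem 2 concerns the classes $\mathcal B_\gamma$. An individual system can have SVP in a larger region, as independent sub-Gaussian features do [8]. We have not treated the boundary of the region, and we do not claim that the term $\log^2n$ in Theorem 1 is optimal.

## Appendix A. Concentration bounds

Let $Z$ be a bounded function of independent variables $x_1,\dots,x_n$, and let $Z_j$ be a bounded function that does not depend on $x_j$. Put $V=(\sum_j(Z-Z_j)^2)^{1/2}$ and $W=\max_j|Z-Z_j|$. We use the following published results.

- **Efron–Stein** [3, (3.6)]. $\operatorname{Var}Z\le\mathbf EV^2$.
- **One-sided moments** [3, Theorem 3]. If $Z_j\le Z$ for all $j$, then for $\nu\ge2$,
$$
\|(Z-\mathbf EZ)_+\|_\nu\le\sqrt{2\nu}\,\|V\|_\nu. \tag{14}
$$
- **Tensorization** [9; 3, Section 3.1]. For $1<a\le2$ and $Z,Z_j\ge0$,
$$
\mathbf EZ^a-(\mathbf EZ)^a\le\sum_j\mathbf E\big[Z^a-Z_j^a-aZ_j^{a-1}(Z-Z_j)\big]. \tag{15}
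$$
- **Matrix Bernstein** [13]. If $X_j$ are independent, centered, symmetric $p\times p$ matrices with $\|X_j\|\le R$ and $\|\sum_j\mathbf EX_j^2\|\le v$, then $\mathbf P(\|\sum_jX_j\|\ge u)\le2p\exp(-u^2/(2v+2Ru/3))$.

We also need a variant of Theorems 3 and 4 of [3] in which $Z-Z_j$ may have either sign. The proof follows their method.

**Lemma 4 (Two-sided moments).** *For every integer $\nu\ge2$,*

$$
\|Z-\mathbf EZ\|_\nu\le3\sqrt\nu\,\|V\|_\nu+\nu\|W\|_\nu.
$$

*Proof.* Put $Y=|Z-\mathbf EZ|$, $Y_j=|Z_j-\mathbf EZ|$, $m_l=\|Y\|_l$, $v=\|V\|_\nu$ and $w=\|W\|_\nu$. For $3\le l\le\nu$, apply (15) to $Y^{l-1}$ and $Y_j^{l-1}$ with $a=l/(l-1)$. The $j$th bracket equals

$$
l\int_{Y_j}^Yu^{l-2}(u-Y_j)\,du\le\frac l2(Z-Z_j)^2(Y+W)^{l-2}.
$$

By Hölder's inequality, $m_l^l-m_{l-1}^l\le\frac l2v^2(m_l+w)^{l-2}$.

Suppose that $m_l^2>\nu^2w^2+3\nu v^2$. Then $(1+w/m_l)^{l-2}\le3$, so $(m_{l-1}/m_l)^l\ge1-z$ with $z=3lv^2/(2m_l^2)\le1/2$. Since $(1-z)^{2/l}\ge1-4z/l$, we get $m_l^2\le m_{l-1}^2+6v^2$. In all cases, therefore,

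$$
m_l^2\le\max\{\nu^2w^2+3\nu v^2,\ m_{l-1}^2+6v^2\}.
$$

The Efron–Stein inequality gives $m_2\le v$. Induction yields $m_\nu^2\le\nu^2w^2+9\nu v^2$. ∎

## Appendix B. Proof of Corollary 1

By (C2), $\beta>2$. Take $\alpha=\lambda(d-p)\asymp n^{r+q}$. The definition of $\mathcal B_\gamma$ and orthonormality give

$$
|\bar k(x,x)-1|\lesssim n^{1-\beta/2},\qquad\int\bar k(x,x')^2\,d\mu(x')=\frac{\bar k(x,x)}{d-p}\lesssim n^{-\beta}.
$$

The off-diagonal part of $F$ thus has expected squared Frobenius norm $O(n^{2-\beta})$. By Markov's inequality, both items of Assumption 1 hold for large $n$ with $\epsilon=n^{1-\beta/2}\log n$ and $\delta=O(\log^{-2}n)$.

On $G$, the operator $S$ is multiplication by $s=n/(n+\alpha)$, where $s\asymp n^{-t_+}$ and $1-s\asymp n^{-t_-}$. On the span of the residual features it is multiplication by a number at most $n/(d-p)$. By Cauchy–Schwarz, the projection onto that span has norm $O(\sqrt d)$ on $L_\infty$. Hence

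$$
\|S-sP_G\|_{L_\infty\to L_\infty}\lesssim n^{1-\beta/2}.
$$

Also $N\lesssim1+sp$. In case (b) of Theorem 1 we therefore have

$$
\Gamma\lesssim\big(sn^{\gamma+o(1)}+\log^2n\big)\Big(\frac1n+\frac{sp}n+\epsilon\Big),
$$

which tends to zero by (C3) and (C4).

Finally, $S\eta^*=s\eta^*$ and $|\eta^*|\le1$, so $b\le1-s\le m$. Thus

$$
\frac\Delta m\lesssim n^{t_-}\big(n^{(r-1)/2}+\epsilon\big)\sqrt{\log n}+\Gamma.
$$

This tends to zero by (C1) and (C2), and Theorem 1 applies. ∎
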